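# Community Detection with Exchangeable Connectivity: Higher-Order Correlations Give All or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Qu model correlated within-community edges by truncating the Bahadur representation after the pairwise terms. We ask what the discarded terms are worth. We consider $M=o(N)$ networks on $N$ nodes with two equal communities, whose internal edges follow an arbitrary exchangeable law subject to moment conditions. We determine the limit of the minimax misclassification rate and show that it depends on the law through only three numbers. Two are second-order moments, and the third is an entropy deficit of the within-community edge counts. Below an explicit threshold for the deficit, knowledge of the full likelihood gives no improvement, and a message passing algorithm based on pairwise concordances is optimal. Above the threshold, the optimal error jumps to zero. Consequently there is a sharp critical number of networks, of order $N/\log N$. Below it, second-order moments determine the optimal error for every law. Above it, no truncation of fixed order does.

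*Keywords:* all-or-nothing transition, approximate message passing, Bahadur representation, exchangeable correlation, stochastic block model.

## 1. Introduction

Several networks are often observed on the same nodes, for example one trading network per product or one brain network per subject. A basic task is to find the communities that they share. The stochastic block model (SBM) treats the edges as independent given the memberships, so that communities are visible only through connection probabilities. When the edges of a community are dependent, the dependence is a second source of information.

The work closest to ours falls into three categories. The first gives exact limits under independence. Deshpande, Abbe and Montanari [2] computed the mutual information and the optimal estimation error for the two-community SBM; see also [13]. Limits and thresholds are now known for a fixed number of networks, possibly with covariates [14, 20, 6]. The second category lets the connection probabilities vary across many networks, as random effects [16] or as unknown parameters. Here Lei, Zhang and Zhu [12] found the orders of the statistical and computational thresholds. Edges are still independent given the parameters of their network.

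The third category models the dependence directly. Yuan and Qu [21] expand the law of the within-community edges in the Bahadur representation [1], keep the pairwise terms, and adopt an exchangeable correlation structure. Their error bounds assume that third- and fourth-order correlations are sparse, and their simulations show small gains from adding fourth-order terms. They give no lower bound. This raises a question that does not appear to have been studied: how much better could one cluster with the entire expansion?

In this paper, we answer the question for two equal communities with exchangeable connectivity. The contributions are as follows. First, we give an algorithm that uses only pairwise concordances, needs no knowledge of the dependence, and has an explicit limiting error. Second, we show that the full likelihood either achieves the same error or achieves vanishing error, and we locate the transition exactly. Third, we find the exact number of networks, to first order, at which higher-order terms can begin to matter. The exact formulas cited above concern parametric families with independent edges. Ours hold over a nonparametric class of dependent laws, including laws that are not mixtures of independent ones. They exhibit a discontinuous transition that the two-community SBM does not have.

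The mechanism is that the fine digits of the edge counts act as a random hash of the membership vector. Related effects are known in random binning [19], coin weighing [3], estimation of random codewords [15] and sparse regression [17], from which we take the term "all-or-nothing". Our treatment of the limiting Gaussian model follows [2]. The new step is the reduction of an arbitrary exchangeable likelihood to that model together with a hash.

Section 2 describes the model, and Section 3 factorizes its likelihood. Section 4 gives the algorithm. Section 5 states the theorems, Section 6 gives examples, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2. Background and Notation

There are $N=2n$ nodes with memberships
$$z\in\mathcal Z=\Big\{x\in\{\pm1\}^N:\sum_i x_i=0\Big\}.$$
Each community contains $T=\binom n2$ node pairs. Given $z$, we observe independent and identically distributed networks $Y=(Y^1,\dots,Y^M)$.

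Between-community edges are independent Bernoulli$(p)$ variables, independent of the other edges, where $p\in(0,1)$ is fixed and known. Within-community edges are *exchangeable*: their joint law is unchanged when the $T$ pairs of either community are permuted. Equivalently, the two within-community edge counts are drawn from a law $\nu=\nu_N$ on $\{0,\dots,T\}^2$, and the edges are then placed uniformly at random. The two counts may be dependent.

Put $\sigma^2=p(1-p)$ and $\hat Y^m_{ij}=(Y^m_{ij}-p)/\sigma$, with $\hat Y^m_{ii}=0$. Let $\rho_{jk}$ be the expected product of $j$ distinct standardized edges of community $+$ and $k$ distinct standardized edges of community $-$. The Bahadur representation writes the density of one network, relative to the Erdős–Rényi law $G(N,p)$, as
$$\sum_{E_+,E_-}\rho_{|E_+|,|E_-|}\prod_{e\in E_+\cup E_-}\hat Y_e ,$$
where $E_\pm$ ranges over sets of pairs in community $\pm$. We call $j+k$ the order of $\rho_{jk}$. The coefficients of order at most $r$ are determined by the moments of $\nu$ of total degree at most $r$. If all edges have mean $p$, then $\rho_{20}$ and $\rho_{02}$ are the within-community correlations of [21].

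The misclassification proportion and the minimax risk are
$$\ell(x,z)=\frac12\Big(1-\frac{|\langle x,z\rangle|}{N}\Big),\qquad R_N(\nu)=\inf_{\hat z}\max_{z\in\mathcal Z}E\,\ell(\hat z,z).$$
The infimum is over all estimators with values in $\{\pm1\}^N$, including those that know $\nu$. We write $H$ for entropy in nats and $\Phi$ for the standard normal distribution function.

## 3. Methodology

### 3.1. Concordance and entropy deficit

For $x\in\mathcal Z$, let $X^m_\pm(x)$ count the edges of $Y^m$ inside $\{i:x_i=\pm1\}$, and put
$$S^m_\pm(x)=\frac{X^m_\pm(x)-pT}{\sigma\sqrt T}.$$
These form vectors $X(x),S(x)\in\mathbb R^{2M}$. Let $Q$ be the law of $M$ independent copies of $G(N,p)$, and let $\beta_0=\mathrm{Bin}(T,p)^{\otimes 2M}$. The exact likelihood of $x$ relative to $Q$ is
$$g(x)=\nu^{\otimes M}(X(x))/\beta_0(X(x)).$$
We will show that, uniformly in $x$ and with probability tending to one,
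$$g(x)=e^{\|S(x)\|^2/2+o(N)}\cdot N^{2M}\nu^{\otimes M}(X(x)).\tag{3.1}$$

The quantity $T\|S(x)\|^2$ sums $\hat Y^m_e\hat Y^m_f$ over all networks and all pairs $e,f$ in the same group. Apart from the terms $e=f$, it is the concordance of [21]. The second factor contains all dependence on $\nu$. At the true membership, its exponential growth rate is the *entropy deficit*
$$h_N=\frac MN\{2\log N-H(\nu)\}.$$
A binomial count is spread over order $N$ values, so independent edges have $H(\nu)=2\log N+O(1)$.

### 3.2. The threshold

Let $G$ be standard normal, and define
$$F(t)=E\tanh(t+\sqrt t\,G),\qquad \eta(t)=E\log\big(1+e^{-2t-2\sqrt t\,G}\big).$$
For $a,b\ge0$, let $q=q(a,b)$ be the largest solution in $[0,1]$ of $q=F(b+aq)$. Put
$$\gamma=b+aq,\qquad h^*(a,b)=\eta(\gamma)-\frac a4(1-q)^2 .\tag{3.2}$$
We have $h^*>0$ and $h^*(0,0)=\log2$. The number $h^*$ is the entropy per node that remains after the concordance has been used.

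## 4. Algorithm and Implementation

Let $P=I-\mathbf 1\mathbf 1^\top/N$, and for $w\in\mathbb R^M$ let
$$\mathcal A(w)=N^{-1/2}\sum_{m}w_m\hat Y^m .$$

**Algorithm 1.**

* **Step 1.** Put $\hat u_m=N^{-3/2}\mathbf 1^\top\hat Y^m\mathbf 1$, $\ \hat a=\|\hat u\|^2$ and $A=P\mathcal A(\hat u)P$.
* **Step 2.** Let $D$ be the $N\times M$ matrix with columns $N^{-1/2}P\hat Y^m\mathbf 1$. Let $\lambda_1$ and $e_1$ be the top eigenvalue and a top unit eigenvector of $D^\top D/N$. Put $\hat v=\sqrt{(\lambda_1-1)_+}\,e_1$ and $y=D\hat v$.
* **Step 3.** Starting from $x^{-1}=0$ and $\varphi^0=y$, iterate
$$x^t=\tanh\varphi^t,\qquad \varphi^{t+1}=y+Ax^t-\hat a\big(1-\|x^t\|^2/N\big)x^{t-1}.\tag{4.1}$$
* **Step 4.** Return $\hat z^t=\operatorname{sign}(x^t)$, with $\operatorname{sign}(0)=1$.

Step 1 weights each network by its excess number of edges. Step 2 finds the direction in which the degrees of the two communities differ. Step 3 combines the two by approximate message passing. The cost is $O((M+t)N^2)$ arithmetic operations plus one $M\times M$ eigendecomposition. Up to a global sign, the inputs $A$, $y$ and $\hat a$ are functions of the pairwise concordances $\sum_m\hat Y^m_e\hat Y^m_f$.

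## 5. Theoretical Results

We let $N\to\infty$ under the following conditions.

**(C1).** $M\to\infty$ and $M=o(N)$.

**(C2).** The limits
$$a=\lim\frac{MN}{16}(\rho_{20}+\rho_{02}+2\rho_{11}),\qquad b=\lim\frac{MN}{16}(\rho_{20}+\rho_{02}-2\rho_{11})$$
exist and are finite, and either $b>0$ or $a=b=0$.

**(C3).** $M\,E\{S^1_+(z)^4+S^1_-(z)^4\}=o(N^2)$.

Condition (C2) places the pairwise signal at its critical scale or below. Condition (C3) is a Lyapunov condition, which prevents a few networks from carrying the whole signal. Higher-order coefficients need not be sparse, and there is no condition on orders above four.

### 5.1. Error of the pairwise algorithm

**Theorem 5.1.** *Under (C1)–(C3) with $b>0$, for every $z$,*
$$\lim_{t\to\infty}\lim_{N\to\infty}E\,\ell(\hat z^t,z)=\Phi(-\sqrt\gamma),\qquad \lim_{t\to\infty}\lim_{N\to\infty}\frac{E\|zz^\top-x^tx^{t\top}\|_F^2}{N^2}=1-q^2 .$$

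When $a=b=0$, the two right-hand sides are $1/2$ and $1$, which are attained without data. In that case we set $x^t=0$.

### 5.2. Value of the full likelihood

Our main result compares Algorithm 1 with all estimators that know $\nu$.

**Theorem 5.2.** *Assume (C1)–(C3) and $h_N\to h\in[0,\infty]$. Let $z$ be uniform on $\mathcal Z$, and write $h^*=h^*(a,b)$. Then*
$$H(z\mid Y)/N\to(h^*-h)_+ .$$

*(i) If $h<h^*$, then $R_N(\nu)\to\Phi(-\sqrt\gamma)$ and*
$$\lim_{t\to\infty}\limsup_{N\to\infty}N^{-2}E\big\|E[zz^\top\mid Y]-x^tx^{t\top}\big\|_F^2=0.\tag{5.1}$$

*(ii) If $h>h^*$, then $R_N(\nu)\to0$, and any maximizer $\hat z$ of $g$ satisfies $E\,\ell(\hat z,z)\to0$.*

For $0<h<h^*$, the deficit supplies $hN$ nats of information about $z$, yet it does not improve the limiting proportion of correctly classified nodes. By (5.1), it does not even change the posterior probability that two typical nodes share a community.

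### 5.3. The critical number of networks

Call $\nu$ a *random-effects law* if the two counts are independent $\mathrm{Bin}(T,p_\pm)$ variables given some random pair $(p_+,p_-)$.

**Theorem 5.3.** *Assume (C1)–(C3) and $2M\log N/N\to\alpha\in[0,\infty]$.*

*(i) If $\alpha<h^*$, then $R_N(\nu)\to\Phi(-\sqrt\gamma)$, whatever the higher-order coefficients are.*

*(ii) If $\alpha>h^*$ and $r=N^{o(1)}$, there is a law $\nu'$ with exactly the same Bahadur coefficients as $\nu$ through order $r$ such that $R_N(\nu')\to0$.*

*(iii) If $\nu$ is a random-effects law, then $R_N(\nu)\to\Phi(-\sqrt\gamma)$ for every $\alpha$.*

Thus the critical number of networks is $h^*N/(2\log N)$. Below it, order two is enough for all laws. Above it, parts (ii) and (iii) show that no order $N^{o(1)}$ determines the optimal error.

## 6. Examples

**Exchangeable positive correlation.** Let the two counts be independent beta-binomial variables with edge mean $\mu$ and pairwise correlation $\rho$. Suppose that
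$$MN\rho/8\to\theta\in(0,\infty),\qquad MN(\mu-p)^2/(4\sigma^2)\to\lambda<\infty.$$
Then $a=\lambda+\theta$ and $b=\theta$. The optimal error tends to $\Phi(-\sqrt\gamma)$, where
$$\gamma=\theta+(\lambda+\theta)F(\gamma).$$
Setting $\theta=0$ in this equation gives the fixed point of [2], which is positive only for $\lambda>1$. Any $\theta>0$ removes that threshold, even when $\mu=p$.

**Dependence invisible at low orders.** Apply Theorem 5.3(ii) to $\nu=\mathrm{Bin}(T,p)^{\otimes2}$ with $r\ge4$ fixed. In the resulting networks, any $r$ edges are independent Bernoulli$(p)$ variables. The optimal error nevertheless jumps from $1/2$ to $0$ at $M=N/(2\log_2N)$.

**Extreme negative correlation.** Let each community have exactly $\lfloor pT\rfloor$ edges, so that the pairwise correlation is $-1/(T-1)$. Then $a=b=0$ and $H(\nu)=0$. The same jump occurs at $M=N/(2\log_2N)$.

## 7. Discussion

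For random-effects laws, our results justify working with pairwise information alone. For general exchangeable laws, they justify it exactly up to the entropy threshold (3.2).

We have not treated the boundary $h=h^*$, unequal or more numerous communities, sparse networks, or the case $b=0<a$. When $M$ is proportional to $N$, the error term in (3.1) is no longer negligible. Finally, the estimator in Theorem 5.2(ii) is an exhaustive search, and we do not know whether its performance can be attained in polynomial time.

## APPENDIX: NOTATION AND PROOFS

### A.1. Notation

Random quantities converge in probability, and "whp" means with probability tending to one. The norm $\|\cdot\|$ is the Euclidean or operator norm. A GOE matrix is symmetric, with independent centered Gaussian entries on and above the diagonal, of variance $1/N$ off the diagonal and $2/N$ on it. Relabeling the nodes shows that estimates proved for one $z$ hold for all $z$.

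**Scalar facts.** The function $F$ is continuous, increasing and concave, with $F(0)=0$ and $F<1$. Moreover, $F(t)=E\tanh^2(t+\sqrt tG)$ and $\eta'=-(1-F)/2$; see [2, 7]. Hence
$$h^*(a,b)=\max_{0\le t\le1}\{\eta(b+at)-a(1-t)^2/4\},$$
because the derivative in $t$ is $\frac a2\{F(b+at)-t\}$. In particular, $h^*$ is continuous and $h^*\ge\eta(a+b)>0$.

For $b>0$, the fixed point $q$ is unique and continuous in $a$. The envelope theorem gives
$$h^*(a,b)=\eta(b)-\frac14\int_0^a\{1-q(t,b)^2\}\,dt ,\tag{A.1}$$
and $h^*(a,b)\le\eta(b+aF(b))\to0$ as $a\to\infty$. Since $F(t)\le t+t^2$, formula (A.1) also holds for $b=0$ and small $a$, with $q=0$.

**Conditioning on the counts.** Write $k=X(z)$ and $s=S(z)$. The vector $k$ has law $\nu^{\otimes M}$ and is independent of $z$. Define
$$u_m=\frac{\sqrt N}{4\sqrt T}(s^m_++s^m_-),\qquad v_m=\frac{\sqrt N}{4\sqrt T}(s^m_+-s^m_-).$$
We have $E(s^m_+\pm s^m_-)^2=T(\rho_{20}+\rho_{02}\pm2\rho_{11})+O(1)$. Condition (C3) gives $\sum_mE(u_m^4+v_m^4)\to0$. Therefore
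$$\|u\|^2\to a,\qquad\|v\|^2\to b,\qquad\max_m(|u_m|+|v_m|)\to0.\tag{A.2}$$
Since $\nu$ has at most $(T+1)^2$ atoms, $\log\nu^{\otimes M}(k)$ has variance $O(M\log^2N)=o(N^2)$. So if $h_N\to h$, then
$$\hat h:=N^{-1}\log\{N^{2M}\nu^{\otimes M}(k)\}\to h.\tag{A.3}$$

Call a deterministic sequence $k=k_N$, possibly indexed by a subsequence, *regular* if (A.2) holds and $\langle u,v\rangle$ has a limit $c$. An event that holds whp conditionally on every regular sequence holds whp unconditionally. Otherwise (A.2) and compactness would produce a regular sequence along which it does not.

The indicator of $\{x_i=x_j=\pm1\}$ equals $(1\pm x_i\pm x_j+x_ix_j)/4$. This gives
$$E[\hat Y^m_{ij}\mid z,k]=N^{-1/2}\{u_m(1+z_iz_j)+v_m(z_i+z_j)\},\quad i\ne j,\tag{A.4}$$
$$\langle s,S(x)\rangle=\tfrac12\mathbf 1^\top\mathcal A(u)\mathbf 1+\tfrac12x^\top\mathcal A(u)x+x^\top\mathcal A(v)\mathbf 1.\tag{A.5}$$

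Given $(z,k)$, let $\tilde Y$ have independent edges, with probability $k^m_\pm/T$ in community $\pm$ of network $m$ and probability $p$ between communities. It has the same conditional mean as $Y$. A tilde marks a quantity computed from $\tilde Y$, with $k,s,u,v$ unchanged.

Finally, for a GOE matrix $W$ and an independent $\xi\sim N(0,I_N)$, put
$$A^\circ=\frac aNzz^\top+\sqrt a\,W,\qquad y^\circ=bz+\sqrt b\,\xi .$$

### A.2. Lemmas

**Lemma 1.** *Fix $z$ and a regular sequence $k$. There is a coupling of $Y$, $\tilde Y$ and $(W,\xi)$, and a constant $C=C(p,a,b)$, such that:*

*(a) $\sup_{\|w\|=1}\|\mathcal A(w)\|\le C$ whp, and $\sup_{\|w\|=1}\|\mathcal A(w)-\tilde{\mathcal A}(w)\|\to0$;*

*(b) $\|P\{\mathcal A(u)-A^\circ\}P\|\to0$ and $N^{-1/2}\|P\mathcal A(v)\mathbf 1-y^\circ\|\to0$;*

*(c) $\|D^\top D/N-I-vv^\top\|\to0$.*

*Proof.* (a) Suppose that a symmetric array $\omega=(\omega^m_{ij})$ with zero diagonals satisfies $Ee^{\langle\theta,\omega\rangle}\le e^{\kappa\|\theta\|^2}$ for all $\theta=(\theta^m_{ij})_{i<j}$. Then
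$$\sup_{\|w\|=1}\Big\|N^{-1/2}\sum_mw_m\omega^m\Big\|\le C\sqrt\kappa\quad\text{whp}.\tag{A.6}$$
Indeed, the left side is the maximum of a trilinear form over three unit spheres. At each point, the form exceeds $t$ with probability at most $e^{-Nt^2/(8\kappa)}$. A product of $1/8$-nets has at most $17^{2N+M}$ points, so a union bound proves (A.6).

From now on let $\omega$ be the standardized array of $\tilde Y$ minus its mean. Its entries are independent and bounded. Their variances are $1+o(1)$ uniformly, since $|k^m_\pm/T-p|=O(N^{-1/2})$. By (A.4) and (A.6), $\sup_{\|w\|=1}\|\tilde{\mathcal A}(w)\|\le C$ whp.

Let $\tilde k=\tilde X(z)$. In each of the $2M$ blocks, add or delete $|k^m_\pm-\tilde k^m_\pm|$ uniformly chosen edges to reach the count $k^m_\pm$. The result has the conditional law of $Y$. Given $\tilde k$, the changed sets are independent uniform subsets of their blocks. Their sizes are all at most $N\log N$ whp, by Hoeffding's inequality.

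Given $\tilde k$, the mean of $\mathcal A(w)-\tilde{\mathcal A}(w)$ has norm at most
$$CN^{-3/2}\|k-\tilde k\|=O_P(\sqrt{M/N})$$
for all unit $w$. Let $\Delta$ be the conditionally centered array of changes. The indicators of a uniform subset are negatively associated [9]. Splitting $\theta$ into positive and negative parts and using Cauchy–Schwarz therefore gives
$$E[e^{\langle\theta,\Delta\rangle}\mid\tilde k]\le\prod_{m,e}E[e^{2\theta^m_e\Delta^m_e}\mid\tilde k]^{1/2}.$$
A Bernoulli$(\delta)$ variable $B$ with $\delta<1/2$ satisfies $\log Ee^{t(B-\delta)}\le t^2/[4\log\{(1-\delta)/\delta\}]$ [10]. Here $\delta=O(\log N/N)$. So (A.6) applies to $\Delta$ with $\kappa=O(1/\log N)$, which proves (a). It now suffices to prove (b) and (c) for $\tilde Y$.

(b) The vectors $\sum_m(u_m,v_m)\omega^m_e$ are independent over pairs $e$, are uniformly sub-Gaussian, and have at most three distinct laws. By (A.2) and Lindeberg's theorem, each law tends to the centered Gaussian law with covariance $\left(\begin{smallmatrix}a&c\\c&b\end{smallmatrix}\right)$. We can thus couple them, independently over $e$, to such Gaussian vectors with $L^4$ error $o(1)$.

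Latała's theorem [11] implies that an $N\times N$ matrix $B$ with independent centered entries satisfies $E\|B\|\le C\sqrt N\max_{i,j}\|B_{ij}\|_{L^4}$. Apply this to the upper triangles of the coupling errors, and add Gaussian diagonals, whose norms tend to zero. The centered versions of $\tilde{\mathcal A}(u)$ and $\tilde{\mathcal A}(v)$ are then within $o_P(1)$ of matrices $W_1$ and $W_2$, which are fixed linear combinations of two independent GOE matrices.

Rotating $\mathbf 1/\sqrt N$ to a coordinate vector shows that $PW_1P$ and $PW_2\mathbf 1$ are independent. They have the laws of $\sqrt aPWP$ and $\sqrt bP\xi$, and we realize them in this form. Now (b) follows from (A.4), $Pz=z$ and $\|P\xi-\xi\|=O_P(1)$.

(c) For a unit vector $w$, (A.4) gives
$$\tilde Dw=(1-2/N)\langle v,w\rangle z+\zeta_w,\qquad\zeta_w=N^{-1/2}P\sum_mw_m\omega^m\mathbf 1 .$$
The linear map $\omega\mapsto\zeta_w$ has norm at most $\sqrt2$ and rank at most $N$. Also $E\|\zeta_w\|^2=N+o(N)$ uniformly in $w$. Fix $\delta>0$. By the Hanson–Wright inequality [18] and Hoeffding's inequality, both $|\|\zeta_w\|^2-N|$ and $|\langle z,\zeta_w\rangle|$ are at most $\delta N$, except with probability $e^{-c_\delta N}$. A union bound over a $1/4$-net of size $9^M=e^{o(N)}$ proves (c). ∎

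If $\mathbf 1_\pm$ is the indicator vector of a group of $x$, then
$$\sum_mw_mS^m_\pm(x)=\frac{\sqrt N}{2\sqrt T}\mathbf 1_\pm^\top\mathcal A(w)\mathbf 1_\pm.$$
Lemma 1(a) therefore gives a constant $C_0$ such that
$$\max_x\big(\|S(x)\|+\|\tilde S(x)\|\big)\le C_0\sqrt N\ \text{ whp},\qquad\max_x\|S(x)-\tilde S(x)\|=o_P(\sqrt N).\tag{A.7}$$

**Lemma 2.** *Let $b>0$. Run (4.1) with any inputs satisfying $\|A-PA^\circ P\|\to0$, $\|y-y^\circ\|/\sqrt N\to0$ and $\hat a\to a$. Put $\gamma_0=b$ and $\gamma_{t+1}=b+aF(\gamma_t)$. Then $\gamma_t\uparrow\gamma$. For each $t$, the empirical law of $(z_i,\varphi^t_i)$ converges in quadratic Wasserstein distance to that of $(Z,\gamma_tZ+\sqrt{\gamma_t}G)$, where $Z$ is a uniform sign independent of $G$.*

*Proof.* Convergence of $\gamma_t$ follows from monotonicity of $F$ and uniqueness of the fixed point. The case $a=0$ is immediate, so let $a>0$. Starting from $\psi^0=0$ and $\bar x^{-1}=0$, define
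$$\bar\varphi^t=y^\circ+(\gamma_t-b)z+\sqrt a\,\psi^t,\qquad\bar x^t=\tanh\bar\varphi^t,$$
$$\psi^{t+1}=W\bar x^t-\sqrt a\,(1-\|\bar x^t\|^2/N)\,\bar x^{t-1}.$$
This is a symmetric message passing recursion with smooth Lipschitz nonlinearities and side information $(z,y^\circ)$ independent of $W$. The state evolution theorem ([8]; see also [4, Section 2.1]) says that the empirical law of $(z_i,y^\circ_i,\psi^{t+1}_i)$ converges in quadratic Wasserstein distance. In the limit, the last coordinate is an independent centered Gaussian with variance $\lim\|\bar x^t\|^2/N$. By induction this variance is $F(\gamma_t)$, and $\bar\varphi^t$ has the asserted limit.

Consequently $\langle z,\bar x^t\rangle/N\to F(\gamma_t)$, while $\langle\mathbf 1,\bar x^t\rangle/N\to0$ and $\langle\mathbf 1,W\bar x^t\rangle/N\to0$. Hence
$$\big\|PA^\circ P\bar x^t-aF(\gamma_t)z-\sqrt aW\bar x^t\big\|=o_P(\sqrt N).$$
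So $\bar\varphi^t$ satisfies (4.1) up to errors of norm $o_P(\sqrt N)$. Since $\|A\|=O_P(1)$ and $\tanh$ is bounded and Lipschitz, induction gives $\|\varphi^t-\bar\varphi^t\|=o_P(\sqrt N)$. ∎

In the limit law, the posterior mean of $Z$ is the hyperbolic tangent of the second coordinate. Lemma 2 thus yields
$$\ell(\hat z^t,z)\to\Phi(-\sqrt{\gamma_t}),\qquad\frac{\|x^t\|_1}N\to1-2\Phi(-\sqrt{\gamma_t}),\qquad\frac{\|zz^\top-x^tx^{t\top}\|_F^2}{N^2}\to1-F(\gamma_t)^2.\tag{A.8}$$

The next lemma adapts the argument of [2] to balanced labels and Gaussian side information.

**Lemma 3.** *For $a,b\ge0$, let $U(x)=\frac12x^\top A^\circ x+x^\top y^\circ$. Then*
$$N^{-1}\log\sum_{x\in\mathcal Z}e^{U(x)-U(z)}\to h^*(a,b).$$

*Proof.* Take $z$ uniform. Its posterior is proportional to $e^U$, so the left side has mean $H_N(a,b)=H(z\mid A^\circ,y^\circ)/N$. Its law given $z$ does not depend on $z$, and its variance is $O(1/N)$ by the Gaussian Poincaré inequality. It remains to find the limit of $H_N$.

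The I-MMSE identity [7] gives
$$-\partial_aH_N=\frac1{4N^2}E\big\|zz^\top-E[zz^\top\mid A^\circ,y^\circ]\big\|_F^2.\tag{A.9}$$
Let $b>0$. By (A.8), the upper limit of (A.9) is at most $(1-q^2)/4$. Fatou's lemma and (A.1) give, for $a_1<a_2$,
$$\limsup\{H_N(a_1,b)-H_N(a_2,b)\}\le h^*(a_1,b)-h^*(a_2,b).\tag{A.10}$$
Subadditivity of entropy, and of mutual information over a memoryless channel, gives
$$\log|\mathcal Z|-N\{\log2-\eta(b)\}\le NH_N(0,b)\le N\eta(b).$$
So $H_N(0,b)\to\eta(b)$. Taking $(a_1,a_2)=(0,a)$ in (A.10) yields $\liminf H_N(a,b)\ge h^*(a,b)$.

By Lemma 2 and Fano's inequality for each coordinate, $\limsup_NH_N(a_2,b)\to0$ as $a_2\to\infty$. Taking $a_1=a$ and $a_2\to\infty$ in (A.10) yields the matching upper bound. The case $b=0$ follows from $|\partial_bH_N|\le1/2$ and continuity of $h^*$. ∎

**Lemma 4.** *For $w\in\mathbb R^{2M}$, let $\beta_w=\bigotimes_j\mathrm{Bin}(T,p+\sigma w_j/\sqrt T)$. Let $k'$ be a count vector, and put $s'_j=(k'_j-pT)/(\sigma\sqrt T)$. Uniformly over $\|w\|,\|s'\|\le C_0\sqrt N$,*
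$$\log\beta_w(k')=-2M\log N-\tfrac12\|s'-w\|^2+O(M+\sqrt N).$$
*Moreover, $\sum_{k':\|s'\|\le C_0\sqrt N}\beta_0(k')e^{\|s'\|^2/2}\le e^{o(N)}$.*

*Proof.* By Stirling's formula, the $j$th factor is of order $N^{-1}e^{-Td_j}$. Here $d_j$ is the Kullback–Leibler divergence between the Bernoulli laws with means $k'_j/T$ and $p+\sigma w_j/\sqrt T$. Both means are $p+O(N^{-1/2})$, so
$$Td_j=\tfrac12(s'_j-w_j)^2\{1+O(N^{-1/2})\}.$$
Summing over $j$ gives the first claim.

In the second claim, each term is $N^{-2M}e^{o(N)}$. The sum is over the integer points of a ball of radius $O(N^{3/2})$ in $\mathbb R^{2M}$. By a volume bound, there are at most $N^{2M}(CN/M)^M=N^{2M}e^{o(N)}$ of them. ∎

Lemma 4 and (A.7) prove (3.1).

### A.3. Proof of Theorem 5.1

Condition on a regular sequence $k$. By (A.4), $E\hat u_m=(1-2/N)u_m$. Only between-community edges contribute to the variance of $\hat u_m$, which is $1/N$. Thus $\|\hat u-u\|\to0$ and $\hat a\to a$. Lemma 1(a,b) then gives $\|A-PA^\circ P\|\to0$.

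Since $b>0$, the matrix $I+vv^\top$ has a spectral gap. Lemma 1(c) and eigenvector perturbation give $\min_\pm\|\hat v\mp v\|\to0$. Changing the sign of $\hat v$ only changes the sign of every iterate, so we may assume $\|\hat v-v\|\to0$. Since $Dw=P\mathcal A(w)\mathbf 1$, Lemma 1(a,b) gives $\|y-y^\circ\|=o_P(\sqrt N)$.

Lemma 2 now applies, and (A.8) holds for Algorithm 1. The quantities in (A.8) are bounded, so their expectations converge. Letting $t\to\infty$ completes the proof. ∎

### A.4. Proof of Theorem 5.2

Fix $\varepsilon\ge0$ and add the observation
$$A'=\frac\varepsilon Nzz^\top+\sqrt\varepsilon\,W',$$
where $W'$ is an independent GOE matrix. Let $\pi(x)\propto e^{x^\top A'x/2}$ be the posterior on $\mathcal Z$ given $A'$ alone. Define
$$L=\sum_x\pi(x)g(x),\qquad L_2=\sum_x\pi(x)e^{\|S(x)\|^2/2},\qquad L_1=\sum_x\pi(x)e^{\langle s,S(x)\rangle-\|s\|^2/2}.$$
Write $V\preceq V'$ if $\Pr(V>e^{\delta N}V')\to0$ for every $\delta>0$. Write $V\approx V'$ if this holds in both directions.

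We use the following consequence of Markov's inequality. If the data have density $f$ relative to $Q$, then for any $f'\ge0$,
$$E_Qf'\le e^{o(N)}\quad\Longrightarrow\quad f'\preceq f,\tag{A.11}$$
because $E(f'/f)\le E_Qf'$.

**Step 1: $L_2\preceq L$.** Let $L_2'$ be the sum $L_2$ restricted to $\|S(x)\|\le C_0\sqrt N$. By (A.7), $L_2'=L_2$ whp. By Lemma 4, $E_QL_2'\le e^{o(N)}$ uniformly in $A'$. Given $A'$, the density of $Y$ is $L$. So (A.11) proves the claim.

**Step 2: evaluation of $L_2$.** We show that
$$L_2\approx\pi(z)\exp\{\|s\|^2/2+Nh^*(a+\varepsilon,b)\}.\tag{A.12}$$
Condition on a regular sequence $k$. This leaves the law of $(z,A')$ unchanged. Completing the square gives $L_1\le L_2$.

Given $k$ and $A'$, the density of $\tilde Y$ relative to $Q$ is
$$\sum_x\pi(x)\frac{\beta_s(\tilde X(x))}{\beta_0(\tilde X(x))}\approx\tilde L_1,$$
by Lemma 4 and (A.7). Applying (A.11) to $\tilde Y$, with $f'=\tilde L_2'$, gives $\tilde L_2\preceq\tilde L_1$. By (A.7), $L_1\approx\tilde L_1$ and $L_2\approx\tilde L_2$. Hence $L_2\approx L_1$.

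Next,
$$\frac{L_1}{\pi(z)e^{\|s\|^2/2}}=\sum_x\exp\Big\{\langle s,S(x)-S(z)\rangle+\tfrac12x^\top A'x-\tfrac12z^\top A'z\Big\}.$$
Use (A.5), the identity $Px=x$, and Lemma 1(b). Uniformly in $x$, the exponent equals $U(x)-U(z)+o_P(N)$, with $A^\circ+A'$ in place of $A^\circ$ in the definition of $U$. The matrix $A^\circ+A'$ has the law of $A^\circ$ with parameter $a+\varepsilon$. Lemma 3 proves (A.12).

By (3.1) and (A.3), $g(z)\approx e^{\|s\|^2/2+N\hat h}$. Therefore
$$N^{-1}\log\frac{L_2}{\pi(z)g(z)}\to h^*(a+\varepsilon,b)-h.\tag{A.13}$$

**Step 3: distant memberships.** Fix $\delta\in(0,1/2)$. Call $x$ *far* if $\ell(x,z)\ge\delta$, and let $L_{\rm far}$ be the part of $L$ contributed by far $x$. We show that
$$L_{\rm far}\preceq L_2.\tag{A.14}$$
The idea is to leave a small set of between-community pairs unexposed. They are too few to affect the concordance, but enough to randomize the fine digits of $X(x)$.

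If $x$ is far, each of its two groups contains $j(n-j)$ pairs that are between-community for $z$, where $\min(j,n-j)\ge\delta n$. This is at least $\delta n^2/2$ pairs.

Put $\tau=\sqrt{M/N}$, and select each between-community pair independently with probability $\tau$. Since $\tau N^2\ge N^{3/2}$, Chernoff's inequality and a union bound over $\mathcal Z$ show that some outcome $\Gamma$ has both of the following properties:

* $|\Gamma|\le2\tau n^2$;
* each group of each far $x$ contains at least $\delta\tau n^2/4$ pairs of $\Gamma$.

Fix such a set $\Gamma$, depending only on $z$. Write $S(x)=S^\circ(x)+S^\Gamma(x)$, where $S^\Gamma(x)$ collects the terms $\hat Y^m_e/\sqrt T$ with $e\in\Gamma$.

For a unit $w\in\mathbb R^{2M}$, the variable $\langle w,S^\Gamma(x)\rangle$ is centered and sub-Gaussian with variance proxy $O(\tau)$. A union bound over $\mathcal Z$ and a net of size $5^{2M}$ gives $\max_x\|S^\Gamma(x)\|=O_P(\sqrt{\tau N})$. With (A.7), this yields
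$$\max_x\big|\|S(x)\|^2-\|S^\circ(x)\|^2\big|=o_P(N).\tag{A.15}$$

Condition on $z$, on $A'$, and on all edges outside $\Gamma$ in all networks. Denote this conditional expectation by $E^\circ$. Now $\pi$ and $S^\circ$ are fixed. For far $x$, the $2M$ coordinates of $X(x)$ are independent shifted binomials, each with success probability $p$ and at least $\delta\tau n^2/4$ trials. So every value of $X(x)$ has conditional probability at most $\{C/(\tau N^2)\}^M$. Since the masses of $\nu^{\otimes M}$ sum to one,
$$E^\circ\big[N^{2M}\nu^{\otimes M}(X(x))\big]\le(C/\tau)^M=e^{o(N)}.$$
By the conditional Markov inequality,
$$\sum_{x\text{ far}}\pi(x)e^{\|S^\circ(x)\|^2/2}N^{2M}\nu^{\otimes M}(X(x))\preceq\sum_x\pi(x)e^{\|S^\circ(x)\|^2/2}.$$
Together with (3.1) and (A.15), this proves (A.14).

**Step 4: the conditional entropy.** Let
$$J=\log\frac L{\pi(z)g(z)}\ge0,$$
which is minus the log posterior probability of the true membership. Step 1 and (A.13) give
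$$J/N\ge(h^*(a+\varepsilon,b)-h)_+-o_P(1).$$

For the upper bound, note that each ratio $\pi(x)g(x)/\{\pi(z)g(z)\}$ is a likelihood ratio for $(Y,A')$. It therefore has mean at most one given $z$. At most $2e^{NH_{\rm b}(\delta)}$ memberships are not far, where $H_{\rm b}$ is the binary entropy. Markov's inequality, (A.13) and (A.14) give
$$J/N\le\max\{H_{\rm b}(\delta),\,h^*(a+\varepsilon,b)-h\}+o_P(1).$$
Since $\delta$ is arbitrary, $J/N\to(h^*(a+\varepsilon,b)-h)_+$.

The posterior has at most $2^N$ atoms, so $\Pr(J>N\log2+t)\le e^{-t}$. Thus $J/N$ is uniformly integrable, and
$$H(z\mid Y,A')/N\to(h^*(a+\varepsilon,b)-h)_+.\tag{A.16}$$
Taking $\varepsilon=0$ proves the first assertion of the theorem.

**Step 5: part (ii).** Take $\varepsilon=0$, so that $\pi$ is uniform. If $h>h^*$, then (A.13) and (A.14) give $\sum_{x\text{ far}}g(x)<g(z)$ whp. So whp no maximizer of $g$ is far. The probability of this event does not depend on $z$, and $\delta$ is arbitrary. This proves (ii).

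**Step 6: part (i).** Put $\Pi=E[zz^\top\mid Y]$ and $m_N=N^{-2}E\|zz^\top-\Pi\|_F^2$. Apply the I-MMSE identity as in (A.9), conditionally on $Y$. Extra observations cannot increase the mean squared error, so
$$N^{-1}\{H(z\mid Y)-H(z\mid Y,A')\}\le\varepsilon m_N/4.$$
For small $\varepsilon>0$ we have $h<h^*(a+\varepsilon,b)$. By (A.16), the left side then tends to $h^*(a,b)-h^*(a+\varepsilon,b)$, in which $h$ has cancelled. Letting $\varepsilon\downarrow0$ and using (A.1) gives $\liminf m_N\ge1-q^2$.

By orthogonality,
$$N^{-2}E\|\Pi-x^tx^{t\top}\|_F^2=N^{-2}E\|zz^\top-x^tx^{t\top}\|_F^2-m_N .$$
Theorem 5.1 now gives (5.1). When $a=b=0$, the same conclusion holds with $x^t=0$.

Finally, every estimator $\hat z\in\{\pm1\}^N$ satisfies
$$\{1-2E\ell(\hat z,z)\}^2\le\frac{E\langle\hat z,z\rangle^2}{N^2}=\frac{E\,\hat z^\top\Pi\hat z}{N^2}\le\frac{E\|x^t\|_1^2}{N^2}+\frac{E\|\Pi-x^tx^{t\top}\|_F}N .$$
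Let $N\to\infty$ and then $t\to\infty$. By (A.8) and (5.1), the right side tends to $\{1-2\Phi(-\sqrt\gamma)\}^2$. The maximum risk is at least the average risk, so $\liminf R_N(\nu)\ge\Phi(-\sqrt\gamma)$. The matching upper bound is Theorem 5.1 when $b>0$, and is $\ell\le1/2$ when $a=b=0$. ∎

### A.5. Proof of Theorem 5.3

An integer-valued variable with variance $V$ has entropy at most $\frac12\log\{2\pi e(V+1/12)\}$. By (C1) and (C2), each count has variance $O(N^3/M)$. Hence
$$H(\nu)\le2\log N+\log(N/M)+O(1),$$
and $\liminf h_N\ge0$.

(i) Since $H(\nu)\ge0$, every subsequential limit of $h_N$ lies in $[0,\alpha]$. Apply Theorem 5.2(i) along subsequences.

(ii) We may assume $r\ge4$. There are fewer than $(r+1)^2$ nonconstant monomials of degree at most $r$ in two variables. By Carathéodory's theorem, some law $\nu'$ on at most $(r+1)^2$ points of $\{0,\dots,T\}^2$ has the same moments as $\nu$ through degree $r$. It has the same Bahadur coefficients through order $r$, and it satisfies (C2) and (C3) with the same $a$ and $b$. Also $H(\nu')\le2\log(r+1)=o(\log N)$, so its entropy deficit tends to $\alpha>h^*$. Apply Theorem 5.2(ii).

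(iii) For a random-effects law,
$$E(p_+-p)^2+E(p_--p)^2=\sigma^2(\rho_{20}+\rho_{02})=O\{1/(MN)\}.$$
So with probability $1-O\{1/(MN)\}$, both $p_+$ and $p_-$ lie in a fixed compact subinterval of $(0,1)$. For such values, the two binomials have total entropy at least $2\log N-O(1)$. Conditioning reduces entropy, so $H(\nu)\ge2\log N-O(1)$. Thus $h_N\to0<h^*$, and Theorem 5.2(i) applies. ∎
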